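# Monotone metrics paired in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wigner–Yanase metric is the pull-back of the Hilbert–Schmidt product by $\rho\mapsto2\sqrt\rho$, and channels contract the chordal distance of this map. We determine all monotone metrics that are pull-backs by $C^1$ maps into Hilbert spaces, one map for each matrix size, whose chordal distance is contracted by channels. They correspond to the rays of the cone of positive tempered measures on the line with positive Fourier transform. All of them lie between the Bures and Wigner–Yanase metrics, which the Fourier transform exchanges. They include the power means with which Hasegawa filled this gap, but not every metric in the gap. The proof classifies the continuous Hilbertian distances, defined on states of all sizes, that are contracted by channels.

*Key words and phrases:* Monotone metrics, paired metrics, Hilbertian distances, positive definite measures.

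## 1. Introduction

A monotone metric is called paired if it has the form $\operatorname{Tr}(D_\rho\varphi(A)\,D_\rho\chi(B))$ for two scalar functions $\varphi,\chi$. By Hasegawa and Petz (1997), and without boundary conditions by Gibilisco and Isola (2003a), the paired metrics are exactly the Wigner–Yanase–Dyson metrics. The case $\varphi=\chi$ gives only the Wigner–Yanase metric (Gibilisco and Isola (2003b)). The metrics strictly between this one and the Bures metric are not paired. Gibilisco and Isola (2003a) discuss a family in this gap, the power means of Hasegawa (2003).

We ask which monotone metrics are obtained by pairing a map with itself, if the map is arbitrary and takes values in an arbitrary Hilbert space. By Nash's embedding theorem some condition is needed. The map $\rho\mapsto2\sqrt\rho$ suggests one: channels should shorten chords as well as tangent vectors.

We show that, for $C^1$ maps given in all matrix sizes, the resulting metrics are those with Chentsov–Morozova function
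$$
c(x,y)=\int_{\mathbb R}\left|\frac{x^{1/2+is}-y^{1/2+is}}{x-y}\right|^2\frac{d\eta(s)}{\cosh\pi s},\qquad \eta\ge0,\quad\hat\eta\ge0 .
$$
They are therefore averages of Wigner–Yanase–Dyson forms with complex exponent on the line $\operatorname{Re}p=1/2$. They all lie in the gap, and the power means are among them. No functional calculus, additivity or boundary behaviour is assumed of the maps.

The curves $x\mapsto x^{1/2+is}$ come from the classification by Fuglede (2005) of homogeneous Hilbertian distances on the half-line. Hein and Bousquet (2005) used them to construct distances between probability measures. They also underlie representations of the group of non-singular transformations (see Neretin (2013)). For matrices, particular distances have been tested for the Hilbertian property, for instance by Briët and Harremoës (2009) and Zhang (2026). One form of our criterion involves the class of functions studied by Hiai et al. (2013) in connection with complete positivity. We know of no earlier classification of Hilbertian distances under quantum channels, or of the metrics they induce.

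Section 2 contains the definitions and the basic examples. Section 3 classifies invariant and monotone Hilbertian distances. Section 4 translates operator monotonicity into a condition on Fourier transforms. The characterisation is proved in Section 5, and Section 6 returns to the gap.

## 2. Pull-back by Hilbert-valued maps

Let $\mathcal S_n$ be the set of $n\times n$ density matrices and $\mathcal D^1_n$ the subset of invertible ones. A channel is a completely positive trace preserving map. By Petz (1996), the monotone metrics that equal $\operatorname{Tr}\rho^{-1}A^2$ when $[A,\rho]=0$ are exactly
$$
g^f_\rho(A,A)=\sum_{i,j}c_f(x_i,x_j)|A_{ij}|^2,\qquad c_f(x,y)=\frac1{yf(x/y)} .
$$
Here $\rho=\operatorname{diag}(x_i)$, and $f>0$ is operator monotone with $f(1)=1$ and $f(x)=xf(1/x)$. The largest such function is $f_{\rm B}(x)=(1+x)/2$, which gives the Bures metric. The Wigner–Yanase metric has $f_{\rm WY}(x)=(1+\sqrt x)^2/4$.

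**Definition 2.1.** A *Hilbert map* on $\mathcal D^1$ (or on $\mathcal S$) is a sequence of maps $\Phi_n$, $n\geq1$, from $\mathcal D_n^1$ (or $\mathcal S_n$) to real Hilbert spaces. We call
$$
d(\rho,\sigma)=\|\Phi_n(\rho)-\Phi_n(\sigma)\|
$$
a *Hilbertian distance*. It may vanish on distinct states. The map and the distance are *monotone* if $d(T\rho,T\sigma)\le d(\rho,\sigma)$ for every channel $T$ for which both sides are defined. They are *invariant* if, whenever both sides are defined,

(I1) $d(V\rho V^*,V\sigma V^*)=d(\rho,\sigma)$ for every isometry $V$;

(I2) $d(\beta\oplus\lambda\alpha\oplus(1-\lambda)\alpha,\ \beta'\oplus\lambda\alpha'\oplus(1-\lambda)\alpha')=d(\beta\oplus\alpha,\beta'\oplus\alpha')$ for $0<\lambda<1$.

In (I2) corresponding blocks have equal sizes, and $\beta,\beta'$ may be absent.

Both operations can be performed and undone by channels, so monotone implies invariant.

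**Definition 2.2.** The metric $g^f$ is *Hilbert-paired* if there is a monotone $C^1$ Hilbert map on $\mathcal D^1$ such that $g_\rho^f(A,B)=\langle D_\rho\Phi_n(A),D_\rho\Phi_n(B)\rangle$ for all $n$.

By a *pair* $a=(\alpha,\alpha')$ we mean two positive semidefinite matrices of the same size. Direct sums, scalar multiples and channels act on both entries. Put $|a|=\max(\operatorname{Tr}\alpha,\operatorname{Tr}\alpha')$. Given spectral decompositions $\alpha=\sum x_iP_i$ and $\alpha'=\sum y_jP'_j$ with rank-one projections, set
$$
Q_s(a)=\operatorname{Tr}\big(\alpha^{1/2+is}\alpha'^{\,1/2-is}\big)=\sum_{i,j}\operatorname{Tr}(P_iP'_j)\,x_i^{1/2+is}y_j^{1/2-is},\tag{2.1}
$$
with $0^{1/2\pm is}=0$. The function $Q_s$ is continuous, additive under direct sums and homogeneous of degree one. Moreover $|Q_s(a)|\le|a|$ and $\overline{Q_s}=Q_{-s}$.

Call a sequence $(\mu_m)_{m\ge1}$ *admissible* if each $\mu_m$ is a positive measure on $\mathbb R^m$, invariant under permutations of the coordinates and under $s\mapsto-s$, and $\sum_m\mu_m(\mathbb R^m)<\infty$. Let
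$$
c_s(x,y)=\left|\frac{x^{1/2+is}-y^{1/2+is}}{x-y}\right|^2,\qquad c_s(x,x)=\frac{1/4+s^2}{x}.
$$
Integrating the modulus of the derivative of $x^{1/2+is}$ gives
$$
c_s\le(1/4+s^2)\,c_{f_{\rm WY}}.\tag{2.2}
$$

**Proposition 2.1.** *For an admissible sequence, the formula*
$$
d(\rho,\sigma)^2=2\sum_{m\ge1}\int_{\mathbb R^m}\Big(1-\prod_{j=1}^mQ_{s_j}(\rho,\sigma)\Big)d\mu_m(s)\tag{2.3}
$$
*defines a continuous invariant Hilbertian distance on $\mathcal S$. Let $\mu$ be the sum over $m$ of $m$ times the first marginal of $\mu_m$, and let $J=\int(1/4+s^2)\,d\mu$.*

*(a) If $A\neq0$ is a tangent vector commuting with $\rho\in\mathcal D^1_n$, then $\liminf_{t\to0}t^{-2}d(\rho,\rho+tA)^2\ge J\operatorname{Tr}\rho^{-1}A^2$.*

*(b) If $J<\infty$, then on $\mathcal D^1$ the distance comes from a $C^1$ map whose pull-back metric has Chentsov–Morozova function $\int c_s\,d\mu$.*

*Proof.* Put $\psi_s(\rho)=\rho^{1/2+is}$, a unit vector for the Hilbert–Schmidt norm. Then (2.3) is the squared chordal distance of
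$$
\Phi_n(\rho)=\bigoplus_m\big(s\mapsto\psi_{s_1}(\rho)\otimes\dots\otimes\psi_{s_m}(\rho)\big)\in\bigoplus_mL^2(\mu_m;M_n^{\otimes m}).
$$
Invariance and continuity follow from those of $Q_s$.

For $\operatorname{Tr}A=0$, the divided difference formula for the derivative gives
$$
\|D_\rho\psi_s(A)\|_2^2=\sum_{i,j} c_s(x_i,x_j)|A_{ij}|^2,\qquad \operatorname{Tr}\big(D_\rho\psi_s(A)\,\psi_s(\rho)^*\big)=(1/2+is)\operatorname{Tr}A=0 .
$$
Hence the derivative of the tensor product has squared norm $\sum_j\|D_\rho\psi_{s_j}(A)\|_2^2$. Fatou's lemma gives (a). Dominated convergence, justified by (2.2), gives (b). ∎

## 3. Invariant and monotone Hilbertian distances

Throughout this section $d$ is an invariant Hilbertian distance on $\mathcal S$ which, for each $n$, is continuous on pairs of diagonal states.

We first show that positivity in all dimensions forces a power series expansion. This principle goes back to Schoenberg (1942); see also Ando and Choi (1986).

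Let $2\kappa$ be the squared distance between two orthogonal pure states. For $|a|\le1$ define
$$
F(a)=\kappa-\tfrac12\,d\big(\alpha\oplus(1-\operatorname{Tr}\alpha)\oplus0,\ \ \alpha'\oplus0\oplus(1-\operatorname{Tr}\alpha')\big)^2 .
$$
Then $F(0,0)=0$, $F$ is continuous on diagonal pairs, and $F=\kappa-d^2/2$ on pairs of states. For scalars $t\in[0,1]$ put $u(t)=F(t,t)$, so that $u(1)=\kappa$.

**Lemma 3.1.** *The value of $F$ is unchanged by conjugating with an isometry, by replacing summands $ra\oplus ta$ with $(r+t)a$ for $r,t\geq0$, and by deleting a summand $(\alpha,0)$ or $(0,\alpha)$. Moreover $F(\alpha,\alpha)=u(\operatorname{Tr}\alpha)$, and $F$ is a positive definite kernel in each size.*

*Proof.* The first two rules are (I1) and (I2). To delete $(\alpha,0)$, diagonalise $\alpha$. This produces multiples of the scalar pair $(1,0)$, which merge with the multiple of $(1,0)$ in the definition of $F$. The case $(0,\alpha)$ is symmetric. Diagonalising and merging also gives $F(\alpha,\alpha)=u(\operatorname{Tr}\alpha)$.

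Given $\alpha_1,\dots,\alpha_N$ and real numbers $z_1,\dots,z_N$, put $\alpha_0=0$ and $z_0=-\sum_{i\ge1}z_i$. Take mutually orthogonal rank-one projections $e_{il}$, for $0\le i\le N$ and $1\le l\le L$, and set
$$
\rho_{il}=\alpha_i\oplus(1-\operatorname{Tr}\alpha_i)e_{il}.
$$
The coefficients $z_i/L$ sum to zero over $(i,l)$. Since $d$ is Hilbertian,
$$
L^{-2}\sum_{i,l,j,l'} z_iz_j\big(\kappa-\tfrac12d(\rho_{il},\rho_{jl'})^2\big)\ge0 .
$$
The bracket equals $F(\alpha_i,\alpha_j)$ unless $(i,l)=(j,l')$. Letting $L\to\infty$ gives $\sum z_iz_jF(\alpha_i,\alpha_j)\ge0$. The terms with an index $0$ vanish by the deletion rule. ∎

Write $\Delta_aF(b)=F(b\oplus a)-F(b)$ and $\Delta_tu(r)=u(r+t)-u(r)$.

**Lemma 3.2.** *For fixed block sizes, $\Delta_{a_1}\cdots\Delta_{a_m}F(b)$ is a positive definite kernel in the tuples $(\beta,\alpha_1,\dots,\alpha_m)$ and $(\beta',\alpha_1',\dots,\alpha_m')$ of total trace at most one. We have $u(t)=\sum_{m\ge1}u_mt^m$ on $[0,1]$, with $u_m\ge0$. If $r=|b|+\sum|a_j|<1$, then*
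$$
|\Delta_{a_1}\cdots\Delta_{a_m}F(b)|\le|a_1|\cdots|a_m|\,u^{(m)}(r).\tag{3.1}
$$

*Proof.* Write $F(\gamma,\gamma')=\langle\Psi(\gamma),\Psi(\gamma')\rangle$ in the total size, and put
$$
w=\sum_{\epsilon\in\{0,1\}^m}(-1)^{m-\sum\epsilon_j}\,\Psi(\beta\oplus\epsilon_1\alpha_1\oplus\dots\oplus\epsilon_m\alpha_m).
$$
Define $w'$ likewise from the primed tuple. In each term of $\langle w,w'\rangle$, the $j$-th summand can be deleted unless $\epsilon_j=\epsilon_j'=1$. The signs of the other three choices of $(\epsilon_j,\epsilon'_j)$ add up to $-1$. Therefore
$$
\langle w,w'\rangle=\Delta_{a_1}\cdots\Delta_{a_m}F(b),\qquad\|w\|^2=\Delta_{\operatorname{Tr}\alpha_1}\cdots\Delta_{\operatorname{Tr}\alpha_m}u(\operatorname{Tr}\beta).\tag{3.2}
$$
So $u$ is continuous, $u(0)=0$, and all its forward differences are non-negative. By Bernstein's theorem (Feller (1971), VII.2), such a function is a power series with non-negative coefficients. In particular $u^{(m)}$ is non-decreasing, so $\|w\|^2$ and $\|w'\|^2$ are at most the right side of (3.1). Apply the Cauchy–Schwarz inequality. ∎

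**Lemma 3.3.** *The limit*
$$
F_m(a_1,\dots,a_m)=\lim_{\varepsilon\to0^+}\frac{\Delta_{\varepsilon a_1}\cdots\Delta_{\varepsilon a_m}F(0,0)}{m!\,\varepsilon^m}\tag{3.3}
$$
*exists, uniformly for bounded $|a_j|$. The function $F_m$ is symmetric. In each argument it is additive under direct sums and homogeneous of degree one. It satisfies $|F_m|\le u_m\prod|a_j|$. If $|a|<1$, or if $a$ is a pair of states, then*
$$
F(a)=\sum_{m\ge1}F_m(a,\dots,a).\tag{3.4}
$$

*Proof.* Consider $G(t)=F(t_1a_1\oplus\dots\oplus t_ma_m)$ on the region $t_j\ge0$, $\sum t_j|a_j|<1$. By the merging rule, the finite differences of $G$ of every order are differences of $F$, and so obey (3.1).

Thus $G$ is locally Lipschitz. Each distributional derivative of $G$ is a limit of difference quotients, so it is bounded in modulus by the same derivative of $u(\sum t_j|a_j|)$. Hence $G$ is smooth up to the faces $t_j=0$.

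The limit (3.3) is $\partial_1\cdots\partial_mG(0)/m!$. The bounds on derivatives of orders $m$ and $m+1$ give the bound on $F_m$ and the uniformity. Additivity and homogeneity follow from the chain rule.

For $|a|<1$ put $\gamma(t)=F(ta)$. If all $a_j=a$, then $G(t)=\gamma(\sum t_j)$. Therefore
$$
\gamma^{(m)}(0)=m!\,F_m(a,\dots,a),\qquad|\gamma^{(m)}(t)|\le|a|^mu^{(m)}(t|a|).
$$
The integral form of the Taylor remainder for $\gamma(1)$ is at most $\sum_{k\ge m}u_k|a|^k$, which tends to zero. This proves (3.4) for $|a|<1$.

If $a$ is a pair of states, then $F(a)=F(ra\oplus(1-r)a)$. So (3.2) gives $|F(a)-F(ra)|\le u(1)-u(r)$. Apply (3.4) to $ra$ and let $r\to1$. ∎

The next lemma shows that non-commuting pairs bring no further freedom. Its middle step is the elementary, unitarily invariant case of Gleason's theorem.

**Lemma 3.4.** *There is an admissible sequence such that $\mu_m(\mathbb R^m)=u_m$ and*
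$$
F_m(a_1,\dots,a_m)=\int\prod_{j=1}^mQ_{s_j}(a_j)\,d\mu_m(s).\tag{3.5}
$$

*Proof.* By Lemma 3.1, $F_m$ is invariant under isometries in each argument. It vanishes if some argument is $(\alpha,0)$ or $(0,\alpha)$. By Lemma 3.2, for fixed sizes we may write
$$
F_m(a_1,\dots,a_m)=\langle W(\alpha_1,\dots,\alpha_m),W(\alpha_1',\dots,\alpha_m')\rangle .
$$

Fix $\alpha_2,\dots,\alpha_m$ and omit them from the notation. If $\alpha\gamma=0$, then $\alpha$, $\gamma$ and $\alpha+\gamma$ are block diagonal for one decomposition. Additivity under direct sums gives
$$
\langle W(\alpha),W(\gamma)\rangle=0,\qquad\|W(\alpha+\gamma)\|^2=\|W(\alpha)\|^2+\|W(\gamma)\|^2,
$$
$$
\langle W(\alpha+\gamma),W(\alpha)\rangle=\|W(\alpha)\|^2,\qquad\langle W(\alpha+\gamma),W(\gamma)\rangle=\|W(\gamma)\|^2 .
$$
Expanding the squared norm of the difference shows that $W(\alpha+\gamma)=W(\alpha)+W(\gamma)$.

Now fix $a_2,\dots,a_m$ and put $E(a)=F_m(a,a_2,\dots,a_m)$. For any spectral decompositions as in (2.1) we obtain
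$$
E(\alpha,\alpha')=\sum_{i,j}E(x_iP_i,y_jP'_j).\tag{3.6}
$$
Fix $x,y\geq0$. By invariance under isometries, $E(xP,yP')=\theta(\operatorname{Tr}PP')$ for a bounded function $\theta$ on $[0,1]$ that does not depend on the size. It satisfies $\theta(0)=0$ and $\theta(1)=E(x,y)$.

In size three, $E(xP,yI)=E(x,y)$ by deletion. Applying (3.6) with an arbitrary orthonormal eigenbasis of $yI$ gives
$$
\theta(t_1)+\theta(t_2)+\theta(t_3)=\theta(1)\qquad\text{whenever } t_i\ge0,\ \ t_1+t_2+t_3=1 .
$$
Hence $\theta$ is additive. Being bounded, it is linear, and
$$
E(\alpha,\alpha')=\sum_{i,j}\operatorname{Tr}(P_iP_j')\,E(x_i,y_j).
$$
The same expansion holds in each argument of $F_m$, and it holds for $Q_s$ by (2.1). So it is enough to prove (3.5) for scalar pairs $a_j=(x_j,y_j)$ with $x_j,y_j>0$.

For such pairs, homogeneity gives
$$
F_m(a_1,\dots,a_m)=\phi\Big(\log\frac{x_1}{y_1},\dots,\log\frac{x_m}{y_m}\Big)\prod_j\sqrt{x_jy_j}.
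$$
The function $\phi$ is real, symmetric and positive definite on $\mathbb R^m$, with $\phi(0)=u_m$. It is continuous because (3.3) converges uniformly. Bochner's theorem provides $\mu_m$. ∎

**Theorem 3.1.** *The invariant Hilbertian distances on $\mathcal S$ that are continuous on diagonal pairs are exactly the distances (2.3). The admissible sequence is unique, and is determined by the values of $d$ on diagonal pairs.*

*Proof.* Existence follows from (3.4), (3.5) and $\sum u_m=\kappa$. The converse is Proposition 2.1.

Suppose $d$ is given by (2.3). Then $\kappa$ is the total mass of the sequence, and
$$
F(a)=\sum_m\int\prod_jQ_{s_j}(a)\,d\mu_m\qquad(|a|\le1).\tag{3.7}
$$
So (3.3), evaluated on scalar pairs, recovers the Fourier transform of $\mu_m$. ∎

By (2.1), such a distance assigns to $(\rho,\sigma)$ the distance between the probability vectors $(x_i\operatorname{Tr}P_iP_j')_{ij}$ and $(y_j\operatorname{Tr}P_iP_j')_{ij}$ of Nussbaum and Szkoła (2009).

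We turn to monotonicity. For a continuous real function $h$ on $[0,\infty)$ with $|h(x)|\le C\sqrt x$, put
$$
S_h(a)=\sum_{x_iy_j>0}\operatorname{Tr}(P_iP_j')\,y_j\,h(x_i/y_j).
$$
If $h$ is operator monotone, then $S_h(Ta)\ge S_h(a)$ for every channel $T$ and every pair $a$. This is the monotonicity of quasi-entropies (Petz (1986); see Hiai et al. (2011) for singular matrices). The converse used below is in the spirit of Hiai and Mosonyi (2017).

**Theorem 3.2.** *The distance (2.3) is monotone if and only if, for every pair $b$ with $|b|<1$, the function*
$$
h_b(x)=\sum_{m\ge1}m\int x^{1/2+is_1}\prod_{j=2}^mQ_{s_j}(b)\,d\mu_m(s)
$$
*is operator monotone.*

*Proof.* The function $h_b$ is real, and $|h_b(x)|\le u'(|b|)\sqrt x$. By (3.7) and (2.1),
$$
\frac d{d\varepsilon}F(b\oplus\varepsilon a)\Big|_{\varepsilon=0^+}=S_{h_b}(a).
$$

Let $d$ be monotone. Applying a channel $T$ to one block gives $F(b\oplus\varepsilon Ta)\ge F(b\oplus\varepsilon a)$, and so $S_{h_b}(Ta)\ge S_{h_b}(a)$. Take
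$$
a=\lambda(A,P)\oplus(1-\lambda)(B,P),
$$
where $A,B\ge0$ and $P$ is a rank-one projection, and let $T$ add the two diagonal blocks. Since $S_h(A,P)=\operatorname{Tr}Ph(A)$, the function $h_b$ is operator concave. It is non-negative, because it is concave, $h_b(0)=0$ and $h_b(x)/x\to0$ at infinity. A non-negative operator concave function on $[0,\infty)$ is operator monotone (Bhatia (1997), Theorem V.2.5).

Conversely, let every $h_b$ be operator monotone. For a pair of states $a$, a channel $T$ and $0<r<1$, put $b_t=r(1-t)a\oplus rt\,Ta$. Then $|b_t|=r$, and (3.7) gives
$$
\frac d{dt}F(b_t)=r\big(S_{h_{b_t}}(Ta)-S_{h_{b_t}}(a)\big)\ge0 .
$$
Thus $F(rTa)\ge F(ra)$. Let $r\to1$. ∎

**Example 3.1.** On probability vectors, $\|p-q\|_1^{1/2}$ is Hilbertian and is contracted by stochastic maps. It is given by (2.3) with $d\mu_1=2\,ds/(\pi(1+4s^2))$ and $\mu_m=0$ for $m>1$. Here $h_b(x)=\min(x,1)$, which is not operator monotone. By Theorems 3.1 and 3.2, this distance has no monotone Hilbertian extension to $\mathcal S$.

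## 4. Doubly positive measures

We use the convention $\hat\mu(t)=\int e^{ist}d\mu(s)$, extended to tempered distributions.

**Definition 4.1.** A positive tempered measure $\eta$ on $\mathbb R$ is *doubly positive* if $\hat\eta$ is also a positive measure.

Such measures are even, and they form a cone preserved by the Fourier transform. Examples are $\delta_0$, Lebesgue measure, centred Gaussians and Dirac combs.

**Proposition 4.1.** *Let $\mu$ be a finite positive even measure. The function $h(x)=\int x^{1/2+is}d\mu(s)$ is operator monotone if and only if $\cosh(\pi s)\,\mu$ is doubly positive.*

*Proof.* We have $h(e^t)=e^{t/2}\hat\mu(t)$. The function $S(s)=1/\cosh\pi s$ is a Schwartz function, and $\hat S(t)=1/\cosh(t/2)$. For a positive measure $w$, the identity $2\pi\hat\mu=\hat S*w$ is equivalent to
$$
h(x)=\frac1\pi\int\frac{x\,e^{\tau/2}}{x+e^\tau}\,dw(\tau).\tag{4.1}
$$
If $\mu=S\eta$ with $\eta$ doubly positive, then (4.1) holds with $w=\hat\eta$. So $h$ is operator monotone.

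Conversely, let $h$ be operator monotone. Since $|h(x)|\le\mu(\mathbb R)\sqrt x$, its Löwner integral representation has no constant or linear term. It therefore has the form (4.1) with $w\ge0$. The function $\hat S*w=2\pi\hat\mu$ is bounded, so $w$ has uniformly bounded mass on unit intervals and is tempered.

Let $\eta$ be the tempered distribution with $\hat\eta=w$. Then $S\eta$ and $\mu$ have the same Fourier transform. Hence $\eta=\cosh(\pi s)\mu$, and this measure is doubly positive. ∎

## 5. The main result

For $f$ as in Section 2 write $f(0)=f(0^+)$. When $f(0)>0$, put
$$
\tilde f(x)=\frac12\Big(x+1-(x-1)^2\frac{f(0)}{f(x)}\Big).
$$
Gibilisco, Imparato and Isola (2007) introduced this function and showed that it is operator monotone.

Definition 2.2 involves only invertible states, so we first extend the maps to the boundary.

**Lemma 5.1.** *Let $\Phi$ be an invariant $C^1$ Hilbert map on $\mathcal D^1$ with pull-back $g^f$. Then $\Phi$ extends to an invariant Hilbert map on $\mathcal S$ whose distance is continuous on diagonal pairs.*

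*Proof.* On the states that are diagonal in a fixed basis, $g^f$ is the Fisher metric. Chords are no longer than arcs, so there $d(p,q)\le2\arccos\sum\sqrt{p_iq_i}$. Hence $\Phi_n$ extends continuously to each such closed simplex. The value at $\rho$ is $\lim_{\varepsilon\to0}\Phi_n(\rho_\varepsilon)$, where $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon I/n$. It does not depend on the choice of eigenbasis.

Let $T$ be a unitary conjugation or the operation in (I2). The states $T\rho_\varepsilon$ are invertible, are diagonal in one basis, and converge to $T\rho$. So unitary invariance and (I2) pass to the extension.

By (I2), $d(\bigoplus_{i\le k}\lambda_i\rho,\bigoplus_{i\le k}\lambda_i\sigma)=d(\rho,\sigma)$ for every strictly positive probability vector $\lambda$. Let $\lambda\to(1,0,\dots,0)$. Each of the two states stays in one simplex, so padding with zeros from size $n$ to size $nk$ preserves $d$. For any $N\ge n$, compare sizes $n$ and $N$ with size $nN$. This shows that every padding preserves $d$, and (I1) follows. ∎

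**Theorem 5.1.** *For a monotone metric $g^f$ the following are equivalent.*

*(i) $g^f$ is Hilbert-paired.*

*(ii) $g^f$ is the pull-back, in every size, by an invariant $C^1$ Hilbert map on $\mathcal D^1$.*

*(iii) There are finitely or countably many real functions $\varphi_j$ on $(0,\infty)$ with*
$$
c_f(x,y)=\sum_j\Big(\frac{\varphi_j(x)-\varphi_j(y)}{x-y}\Big)^2\qquad(x\ne y).
$$

*(iv) $f(0)>0$ and the function $t\mapsto e^{-t/2}\tilde f(e^t)$ is positive definite.*

*(v) There is a doubly positive measure $\eta$ with*
$$
c_f(x,y)=\int c_s(x,y)\,\frac{d\eta(s)}{\cosh\pi s}.\tag{5.1}
$$

*Formula (5.1) is a bijection between the Hilbert-paired metrics and the doubly positive measures normalised by $\int(1/4+s^2)\,d\eta(s)/\cosh\pi s=1$.*

*Proof.* (i)⇒(ii). Monotone maps are invariant.

(ii)⇒(iii). By Lemma 5.1 and Theorem 3.1, the chordal distance has the form (2.3). We have $g^f_\rho(A,A)=\lim_{t\to0}t^{-2}d(\rho,\rho+tA)^2$. So Proposition 2.1(a) gives $J\le1$, and Proposition 2.1(b) gives $c_f=\int c_s\,d\mu$. Let $\varphi_j(x)$ be the coordinates of the function $s\mapsto x^{1/2+is}$ in a real orthonormal basis of $L^2(\mu;\mathbb C)$.

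(iii)⇒(iv). This step is a case of the theorem of Fuglede (2005), and has a short direct proof. Put $\varphi(x)=(\varphi_j(x)-\varphi_j(1))_j\in\ell^2$. The kernel
$$
k(x,y)=(x-y)^2c_f(x,y)=\|\varphi(x)-\varphi(y)\|^2
$$
is homogeneous of degree one. Hence the norms $\|\varphi(2^{-l})-\varphi(2^{-l-1})\|$ are summable, and $\varphi(2^{-l})$ has a limit $v$. Then
$$
\|\varphi(x)-v\|^2=\lim_{l\to\infty}k(x,2^{-l})=x/f(0),
$$
so $f(0)>0$. Polarisation gives
$$
\langle\varphi(x)-v,\varphi(y)-v\rangle=y\,\tilde f(x/y)/f(0).\tag{5.2}
$$
Dividing by $\sqrt{xy}$ gives (iv).

(iv)⇒(v). By Bochner's theorem, $\tilde f(x)/f(0)=\int x^{1/2+is}d\mu$ for a positive even measure $\mu$ of mass $1/f(0)$. By the definition of $\tilde f$, this says that $c_f=\int c_s\,d\mu$. Since $\tilde f$ is operator monotone, Proposition 4.1 shows that $\eta=\cosh(\pi s)\mu$ is doubly positive.

(v)⇒(i). Let $\eta$ be any non-zero doubly positive measure. The measure $\mu=\eta/\cosh\pi s$ has finite moments of all orders. Take $\mu_1=\mu$ and $\mu_m=0$ for $m>1$. By Proposition 2.1 the map
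$$
\rho\longmapsto\big(s\mapsto\rho^{1/2+is}\big)\in L^2(\mu;M_n)
$$
is $C^1$, and its pull-back is given by the right side of (5.1). The map is monotone by Proposition 4.1 and Theorem 3.2. This proves (i).

Differentiating the inequality for chords shows that this pull-back is always a monotone metric. So by Petz's theorem every normalised $\eta$ comes from some $f$. Finally, (5.1) implies $\mu(\mathbb R)=1/f(0)$ and $\hat\mu(t)=e^{-t/2}\tilde f(e^t)/f(0)$. Thus $f$ determines $\eta$. ∎

**Corollary 5.1.** *If $g^f$ is Hilbert-paired, then $f_{\rm WY}\le f\le f_{\rm B}$. Both bounds are attained, by $\eta=4\delta_0$ and $d\eta=2\,ds$ respectively. The Fourier transform, followed by normalisation, induces an involution of the Hilbert-paired metrics that exchanges these two. The only Hilbert-paired Wigner–Yanase–Dyson metric is the Wigner–Yanase metric.*

*Proof.* The lower bound follows from (5.1), (2.2) and the normalisation. For $f_{\rm WY}$ we have $\hat\mu=4$, and for $f_{\rm B}$ we have $\hat\mu(t)=2/\cosh(t/2)$. Transforming an even measure twice multiplies it by $2\pi$, which gives the involution. The Wigner–Yanase–Dyson function with parameter $p\in[-1,2]$ has $f_p(0)=\max(p(1-p),0)$. This is less than $f_{\rm WY}(0)=1/4$ unless $p=1/2$. ∎

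The uniqueness of the Wigner–Yanase metric survives with two functions in (iii), and fails with three.

**Corollary 5.2.** *The least number of functions in (iii) is the number of points in the support of $\eta$ if this is finite, and is infinite otherwise. When finite, it is odd. One or two functions give only the Wigner–Yanase metric. The metrics that need exactly three are*
$$
c(x,y)=\frac{4\big(c_0(x,y)+\varepsilon\,c_s(x,y)\big)}{1+\varepsilon(1+4s^2)},\qquad s>0,\quad0<\varepsilon\le\frac1{\cosh\pi s}.
$$

*Proof.* The least number is the rank of the kernel (5.2), which equals $\sqrt{xy}\,\hat\mu(\log x-\log y)$. This rank is $\dim L^2(\mu)$, because the exponentials span a dense subspace.

If the support is finite, then $\hat\eta$ is a non-zero non-negative trigonometric sum. Its mean value $\eta(\{0\})$ is therefore positive. Since $\eta$ is even, the support has an odd number of points.

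With three points, $\mu$ is proportional to $\delta_0+\frac\varepsilon2(\delta_s+\delta_{-s})$. Then $\hat\eta(t)$ is proportional to $1+\varepsilon\cosh(\pi s)\cos st$, which gives the range of $\varepsilon$. ∎

**Remark 5.1.** Condition (iv) says that $\tilde f(x)/x$ belongs to the class $\mathcal K^+$ of Hiai et al. (2013).

## 6. Concluding remarks

Hasegawa (2003) joined $f_{\rm B}$ to $f_{\rm WY}$ by the operator monotone functions
$$
f^\nu(x)=\Big(\frac{1+x^{1/\nu}}2\Big)^\nu,\qquad1\le\nu\le2 .
$$
For $\nu<2$ they are not paired by scalar functions.

**Proposition 6.1.** *For $1\le\nu\le2$ the metric of $f^\nu$ is Hilbert-paired.*

*Proof.* By Corollary 5.1 we may assume $1<\nu<2$. For $f=f^\nu$ put $H(r)=2\tilde f(r^\nu)$, so that
$$
H(r)=\big[1-(1+r)^{-\nu}\big]+2r^\nu(1+r)^{-\nu}+r^\nu\big[1-(1+1/r)^{-\nu}\big].
$$
The function $r^{-\nu/2}H(r)$ is continuous and integrable in the variable $\log r$. By (iv), it suffices to show that
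$$
M(z)=\int_0^\infty H(r)r^{-z-1}dr\ge0\qquad\text{for }\operatorname{Re}z=\nu/2 .
$$
After an integration by parts, the first term of $H$ contributes $\Gamma(1-z)\Gamma(\nu+z)/(z\Gamma(\nu))$. The third contributes the complex conjugate, by the substitution $r\mapsto1/r$ and $\nu-z=\bar z$. The second contributes $2\Gamma(z)\Gamma(\nu-z)/\Gamma(\nu)$. Hence
$$
M(z)=\frac{2|\Gamma(z)|^2}{\Gamma(\nu)}\operatorname{Re}\big(1+R(z)\big),\qquad R(z)=\frac{\Gamma(1-z)\Gamma(\nu+z)}{\Gamma(1+z)\Gamma(\nu-z)} .
$$

Put $N=\bigcup_{l\ge0}[l+1,l+\nu]$. Euler's product for the Gamma function gives
$$
R(z)=\prod_{l\ge0}\frac{(l+1+z)(l+\nu-z)}{(l+1-z)(l+\nu+z)}=\exp\int_N\Big(\frac1{t-z}-\frac1{t+z}\Big)dt .
$$
For $\operatorname{Im}z>0$ the exponent has imaginary part in $(0,\pi)$. Also $R>0$ on $(-1,1)$, and $R(-z)=1/R(z)$.

So $V=(R-1)/(R+1)$ is odd, maps the upper half-plane into itself, and is analytic across $(-1,1)$ with values in $(-1,1)$ there. Its Nevanlinna representation is therefore
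$$
V(z)=v_0z+\int_{[1,\infty)}\frac{2z}{t^2-z^2}\,d\omega(t),\qquad v_0\ge0,\quad\omega\ge0 .
$$
If $0<x=\operatorname{Re}z<1\le t$, then
$$
\operatorname{Re}\frac{2z}{t^2-z^2}=\frac{2x(t^2-|z|^2)}{|t-z|^2|t+z|^2}\le\frac{2x}{t^2-x^2}.
$$
Thus $\operatorname{Re}V(z)\le V(x)<1$. It follows that $1+R=2/(1-V)$ has positive real part on the line $\operatorname{Re}z=\nu/2$. ∎

The inequalities of Corollary 5.1 are not sufficient.

**Proposition 6.2.** *For $3/4\le\theta<1$, the operator monotone function*
$$
f(x)=\theta\,\frac{1+x}2+(1-\theta)\frac{2x}{1+x}
$$
*satisfies $f_{\rm WY}\le f\le f_{\rm B}$, but $g^f$ is not Hilbert-paired.*

*Proof.* With $r=2\sqrt x/(1+x)\le1$,
$$
(f-f_{\rm WY})/f_{\rm B}=(1-r)\big(\tfrac12-(1-\theta)(1+r)\big)\ge0 .
$$
Write $\theta=1/\cosh^2\tau$ with $\tau>0$. Then
$$
e^{-t/2}\tilde f(e^t)=\frac{\cosh(t/2)}{1+\theta\sinh^2(t/2)}=\frac{\cosh\tau}2\Big(\frac1{\cosh(t/2+\tau)}+\frac1{\cosh(t/2-\tau)}\Big).
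$$
This is the Fourier transform of $\cosh\tau\,\cos(2\tau s)/\cosh\pi s$, which changes sign. So (iv) fails. ∎

Our arguments use all matrix sizes at once, and say nothing about maps given in a single size. They also rely on positive definiteness, and so on the target being a Hilbert space. We do not know an analogue of Theorem 5.1 for the dualised pull-backs into $L^q$ spaces considered by Gibilisco and Isola (2003a).

## References

Ando, T. and Choi, M.-D. (1986). Non-linear completely positive maps, *Aspects of Positivity in Functional Analysis*, 3–13, North-Holland, Amsterdam.

Bhatia, R. (1997). *Matrix Analysis*, Springer, New York.

Briët, J. and Harremoës, P. (2009). Properties of classical and quantum Jensen–Shannon divergence, *Physical Review A*, **79**, 052311.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

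Fuglede, B. (2005). Spirals in Hilbert space: with an application in information theory, *Expositiones Mathematicae*, **23**, 23–45.

Gibilisco, P., Imparato, D. and Isola, T. (2007). Uncertainty principle and quantum Fisher information II, *Journal of Mathematical Physics*, **48**, 072109.

Gibilisco, P. and Isola, T. (2003a). On the characterisation of paired monotone metrics, arXiv:math/0303059.

Gibilisco, P. and Isola, T. (2003b). Wigner–Yanase information on quantum state space: the geometric approach, *Journal of Mathematical Physics*, **44**, 3752–3762.

Hasegawa, H. (2003). Dual geometry of the Wigner–Yanase–Dyson information content, *Infinite Dimensional Analysis, Quantum Probability and Related Topics*, **6**, 413–430.

Hasegawa, H. and Petz, D. (1997). Non-commutative extension of information geometry II, *Quantum Communication, Computing and Measurement*, 109–118, Plenum, New York.

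Hein, M. and Bousquet, O. (2005). Hilbertian metrics and positive definite kernels on probability measures, *Proceedings of AISTATS 2005*.

Hiai, F., Kosaki, H., Petz, D. and Ruskai, M. B. (2013). Families of completely positive maps associated with monotone metrics, *Linear Algebra and its Applications*, **439**, 1749–1791.

Hiai, F. and Mosonyi, M. (2017). Different quantum $f$-divergences and the reversibility of quantum operations, *Reviews in Mathematical Physics*, **29**, 1750023.

Hiai, F., Mosonyi, M., Petz, D. and Bény, C. (2011). Quantum $f$-divergences and error correction, *Reviews in Mathematical Physics*, **23**, 691–747.

Neretin, Yu. A. (2013). On the boundary of the group of transformations leaving a measure quasi-invariant, *Sbornik: Mathematics*, **204**, 1161–1194.

Nussbaum, M. and Szkoła, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing, *Annals of Statistics*, **37**, 1040–1057.

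Petz, D. (1986). Quasi-entropies for finite quantum systems, *Reports on Mathematical Physics*, **23**, 57–65.

Petz, D. (1996). Monotone metrics on matrix spaces, *Linear Algebra and its Applications*, **244**, 81–96.

Schoenberg, I. J. (1942). Positive definite functions on spheres, *Duke Mathematical Journal*, **9**, 96–108.

Zhang, T. (2026). Metric properties: from $S$-divergence to quantum Jensen divergence, arXiv:2602.08164.
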